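# Finite staircases and singular learning at every scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape of the Bayesian learning curve of an analytic statistical model before its asymptotic regime, uniformly over the true distribution and over finitely many architectural constants. The sample-size axis splits into a bounded number of phases. Inside a *step* the generalization error is $\lambda/n$, where $\lambda$ belongs to a finite set of rationals depending only on the family. Inside a *stall* it is constant. In both cases it equals $\widehat\lambda(n)/n$ to leading order, where $\widehat\lambda$ is the finite-temperature learning coefficient. On every step the free energy obeys a two-term Watanabe expansion with uniformly bounded error, and Watanabe's theorem is the last step. Under power-law scalings the step heights are the slopes of a tropical linear program. They need not be real log-canonical thresholds of the model, and they can exceed half the number of parameters: one tanh neuron with $d$ inputs has the successive heights $1/2$, $(3d-1)/4$ and $(d+1)/2$. The proof uses o-minimality to show that the prior, seen from the truth, is nearly scale invariant at all but boundedly many scales.

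## 1 Overview and results

For one analytic model and one realizable true distribution, singular learning theory (SLT) gives the free energy and the Bayes generalization error as

$$F_n=\lambda\log n-(m-1)\log\log n+O_p(1),\qquad G(n)=\frac{\lambda+o(1)}{n}. \tag{1}$$

Here $\lambda$ is the real log-canonical threshold (RLCT) and $m$ is its multiplicity [15]. These formulas are not uniform. A weak teacher weight or a small Taylor coefficient can postpone their onset indefinitely.

Vaintrob [13] showed how long the delay can be. In a cosine network of width $H$, the RLCT governs the population free energy only once $\log n\gtrsim\sqrt H\log H$. That paper proposes a tropical refinement of the learning coefficient, with each coordinate weighted by its spectral size. This raises three questions. What does a learning curve look like before (1) applies? Is the answer still algebraic? Does the finite-temperature coefficient $\widehat\lambda(n)$, which is what experiments measure, still predict generalization?

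We answer them for every *analytic family* (Section 3.1). This is a model, a prior and a true distribution, all depending on an index $\tau$ in a compact set $T$. For example, $\tau$ may list all the weights of a teacher for a deep tanh network, together with input scales and coefficients of the activation. Realizability is not assumed.

**Theorem 1.1.** *For every analytic family there are constants $C,c>0$ and a finite set $\Lambda\subset\mathbb Q_{\ge0}$ with the following property. For each $\tau\in T$ there are breakpoints*

$$1=n_0<n_1<\dots<n_J<n_{J+1}=\infty,\qquad J\le C,$$

*such that each phase $(n_j,n_{j+1})$ is of one of the two types below. The estimates hold for all integers $n$ in the phase whose margin $\Delta:=\min_{i\le J}|\log(n/n_i)|$ is at least $C$.*

*(a) Step. There are $\lambda\in\Lambda$, an integer $1\le m\le C$, a finite breakpoint $n_*$ and $b\in\mathbb R$ such that*

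$$|nG(n)-\lambda|\le C\Delta^{-c},\qquad |\widehat\lambda(n)-\lambda|\le C\Delta^{-1},$$

$$\mathbb E\,\Big|F_n-\lambda\log n+(m-1)\log\big|\log(n/n_*)\big|-b\Big|\le C.$$

*(b) Stall. There is $\kappa\ge1/n_j$ such that, with $\bar F$ the population free energy,*

$$\Big|\frac{G(n)}{\kappa}-1\Big|\le\frac{C}{\sqrt{n\kappa}},\qquad|\widehat\lambda(n)-n\kappa|\le C,\qquad \mathbb E|F_n-\bar F(n)|\le C\sqrt{n\kappa}.$$

The breakpoints move with $\tau$ and may be arbitrarily large. Their number, the set of possible heights and the error constants are controlled independently of $\tau$. In particular, for $0<\eta<1$ and every truth,

$$|nG(n)-\widehat\lambda(n)|\le\eta\,\big(1+\widehat\lambda(n)\big)$$

outside boundedly many windows, of total length $O(\eta^{-1/c})$ in $\log n$. So $\widehat\lambda$ predicts generalization whether or not it has reached the RLCT.

The heights can be computed. Let $\tau(\epsilon)$, $0\le\epsilon\le1$, be an analytic arc in $T$. Suppose that the parameter set $\Theta\subset\mathbb R^P$ is a box, that the prior density $\varphi$ is analytic, and that the population loss $K$ does not vanish identically along the arc. Resolution of singularities [15, Ch. 2] covers $\Theta\times[0,1]$, up to a null set, by finitely many charts $y\in[0,1]^{P+1}$. They are injective off null sets, and in each of them

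$$K\asymp y^{\mathbf k},\qquad\epsilon\asymp y^{\mathbf b},\qquad\varphi\,d\theta\,d\epsilon\asymp y^{\mathbf h}\,dy .$$

With $\min\emptyset=\infty$, define the *tropical free energy*

$$\mathcal F(s):=\min_{\text{charts}}\ \min\big\{\langle\mathbf h+\mathbf 1,\alpha\rangle-1:\ \alpha\ge0,\ \langle\mathbf b,\alpha\rangle=1,\ \langle\mathbf k,\alpha\rangle\ge s\big\}. \tag{2}$$

This function is piecewise linear with finitely many pieces, and it may jump.

**Theorem 1.2.** *For all but finitely many $s>0$ with $\mathcal F(s)<\infty$, as $\epsilon\to0$ with $n=\lceil\epsilon^{-s}\rceil$,*

$$\frac{F_n}{\log(1/\epsilon)}\to\mathcal F(s)\ \text{ in }L^1,\qquad nG(n)\to\mathcal F'(s),\qquad\widehat\lambda(n)\to\mathcal F'(s).$$

For a constant arc and a realizable truth, (2) reduces to $\mathcal F(s)=\lambda s$ with $\lambda$ the RLCT. In general $\mathcal F'$ is a weighted learning coefficient of the kind proposed in [13].

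**Corollary 1.3.** *Consider regression with unit Gaussian noise. Let $\epsilon\to0$ with $n=\lceil\epsilon^{-s}\rceil$. The following limits hold apart from finitely many $s$.*

*(a) Take the model $a\tanh(w\cdot x)$ and the truth $\tanh(\epsilon x_1)$. Let $x$ be uniform on $[-1,1]^d$, with $d\ge2$, and let the prior be uniform on $[-2,2]^{d+1}$. Then*

$$nG(n)\to\begin{cases}1/2,&0<s<2,\\ (3d-1)/4,&2<s<6,\\ (d+1)/2,&s>6.\end{cases}$$

*(b) Take the model $\sum_{i\le H}a_i\cos(\epsilon w_ix)$ and the truth $0$. Let $x\sim\mathcal N(0,1)$, and let the prior be uniform on $[-1,1]^{2H}$. Then for each integer $1\le\ell\le\sqrt H$,*

$$nG(n)\to\ell/2\qquad\text{for }4(\ell-1)<s<4\ell .$$

Part (b) is the network of [13] with its $k$th Hermite weight reduced by a factor of order $\epsilon^{2k}$. Each newly resolved mode adds exactly $1/(2n)$ to the generalization error.

**Remark 1.4** (heights are not thresholds). With a positive prior on a box and a realizable truth, the RLCT is at most $P/2$. This is the usual reason for saying that singularities help generalization. For $d\ge4$ the middle height in (a) exceeds $P/2=(d+1)/2$, so it is not the RLCT of any realizable truth. It holds on a polynomially long range of $n$, and the next step is lower. Section B.3 gives three-parameter models with arbitrarily large heights.

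### 1.1 Proof outline

Section 3 writes every posterior as the prior tilted by $\exp(-nK+\sqrt{nK}\,\zeta(\omega))$. Here $\omega$ is a bounded finite-dimensional direction variable, and $\zeta$ is a random Lipschitz function with moments bounded uniformly in $\tau$. Everything then depends on the joint prior law of $(K,\omega)$.

The volume $V(t)$ of $\{K\le t\}$ is a polynomial in subanalytic functions and their logarithms. Section 4 shows that such a function is comparable to a monomial on a fixed fraction of every long window of scales. O-minimality makes its logarithmic slope piecewise monotone. Together these facts force the slope close to a finite set of rationals (Section 5.1). A bounded-variation argument shows that the law of $\omega$ given $K\le t$ also changes slowly (Section 5.2).

The posterior sits either at $K\lesssim1/n$ or at one of boundedly many special levels $\kappa$ (Section 5.3). The second case is a stall. In the first, approximate scale invariance permits an integration by parts in $K$, which identifies $nG(n)$ with the slope (Section 6). Theorem 1.1 does not use (1).

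## 2 Bayesian learning and SLT

### 2.1 Free energy, generalization and the learning coefficient

Let $p(z\mid\theta)$ be the model, $\pi$ the prior and $q$ the true density. Put

$$f(z;\theta):=\log\frac{q(z)}{p(z\mid\theta)},\qquad K(\theta):=\mathbb E_qf(z;\theta).$$

Given independent samples $z_1,\dots,z_n$ from $q$, let $\widehat p_n$ be the posterior average of $p(\cdot\mid\theta)$. The normalized free energy and the expected generalization error are

$$F_n:=-\log\int e^{-\sum_if(z_i;\theta)}\,d\pi,\qquad G(n):=\mathbb E\,\mathrm{KL}(q\,\|\,\widehat p_n).$$

Their population counterparts, defined for real $n>0$, are

$$\bar F(n):=-\log\int e^{-nK}d\pi,\qquad\widehat\lambda(n):=\frac{\partial\bar F}{\partial\log n}=\frac{\int nKe^{-nK}d\pi}{\int e^{-nK}d\pi}.$$

We do not subtract $\min K$, which vanishes in the realizable case.

### 2.2 The endpoint and what precedes it

Watanabe [15, §7.6] describes a learning process in which the posterior passes between singularities as $n$ grows. Chen et al. [2] locate such transitions in a toy model by comparing local versions of (1). That comparison uses asymptotic formulas at finite $n$. Theorem 1.1 supplies uniform errors for a picture of this kind, and Remark 1.4 shows that the list of phases must be enlarged.

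Watanabe and Amari [18] analyze layered models whose truth is at divergence of order $1/n$ from a singularity, which corresponds to a single transition window. Wang and Yang [14] obtain finite-sample upper bounds in terms of the endpoint RLCT. The estimate in [13] is uniform in width. It concerns the order of magnitude of $\bar F$ in one model, and it bounds $\widehat\lambda$ pointwise only from above.

Three ingredients below adapt ideas of Watanabe: Noetherian division of the log-likelihood ratio [15], the equation of state [15], and interpolation in the weight of one sample [16]. We make them uniform by replacing the exact homogeneity of a resolution chart with the approximate homogeneity of Section 5.

## 3 Model and reduction to a tilted prior

### 3.1 Setting

"Subanalytic" always means globally subanalytic. This class contains the semialgebraic sets and functions and the restrictions of analytic functions to compact boxes. It is closed under first-order definitions.

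An *analytic family* consists of compact subanalytic sets $\Theta\subset\mathbb R^P$ and $T$, priors $\pi_\tau$ on $\Theta$, and positive probability densities $q_\tau(z)$ and $p_\tau(z\mid\theta)$ with respect to a $\sigma$-finite measure $\mu$. We require:

**(A1)** The prior has a density $\varphi(\theta,\tau)$ that is subanalytic.

**(A2)** For each $z$, the function $f(z;\theta,\tau)$ extends holomorphically to a fixed complex neighborhood $U$ of $\Theta\times T$. The extension is measurable in $z$ and bounded by an envelope $M(z)\ge1$ with $\sup_\tau\mathbb E_{q_\tau}M^6<\infty$.

**(A3)** The loss $K(\theta,\tau)$ is analytic, and $q_\tau\ge q_0$ for some positive measurable function $q_0$.

These conditions hold for Gaussian regression and softmax classification when student and teacher are analytic networks of any depth with bounded inputs. They also hold for the cosine network with Gaussian inputs.

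Constants $C,c$ and those implicit in $O(\cdot)$ depend only on the family, and may change from line to line. We write $A\asymp B$ if $C^{-1}\le A/B\le C$ or both sides vanish. We usually suppress $\tau$.

### 3.2 Dividing by finitely many coordinates

**Lemma 3.1.** *There are a real separable Hilbert space $\mathcal E$, a measurable map $\Phi$ into $\mathcal E$ with $\|\Phi(z)\|\le CM(z)$, an analytic map $g:\Theta\times T\to\mathbb R^N$ with $|g|^2\le K$, and Lipschitz maps $L_1,\dots,L_N:\Theta\times T\to\mathcal E$, such that for almost every $z$*

$$f(z;\cdot)=\sum_{j=1}^Ng_j\,\langle\Phi(z),L_j\rangle\qquad\text{on }\Theta\times T. \tag{3}$$

*Proof.* We may take $U$ bounded. Regard $\Phi(z):=f(z;\cdot)$ as an element of the space of square-integrable holomorphic functions on $U$, viewed as a real Hilbert space.

Call a set $B$ *good* if $\mu(B)<\infty$ and both $M$ and $1/q_0$ are bounded on $B$. Countably many good sets cover the sample space. Put $g_B:=\int_B\Phi\,d\mu$. We have

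$$K=\int q\,(e^{-f}-1+f)\,d\mu .$$

The integrand is nonnegative, and on $B$ it is at least $c_Bf^2$. Hence $g_B^2\le C_BK$ on $\Theta\times T$.

Let $\mathcal E$ be the closed real span of the $g_B$. If $h\perp\mathcal E$, then $\langle h,\Phi\rangle$ has integral zero over every good set, so it vanishes almost everywhere. By separability, $\Phi(z)\in\mathcal E$ for almost every $z$.

Fix a point of $\Theta\times T$. The ring of holomorphic germs there is Noetherian, so the ideal generated by all the $g_B$ is generated by finitely many of them, say $g_1,\dots,g_r$. We use two theorems of Cartan [8, §II.D]:

- The holomorphic functions on $U$ whose germs lie in this ideal are closed under locally uniform convergence.
- There is a polydisc $\mathbb D\Subset U$ about the point on which every such $h$ equals $\sum_jh_jg_j$, with $h_j$ holomorphic and $\sup_{\mathbb D}|h_j|\le C\sup_{\mathbb D}|h|$.

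So every $h\in\mathcal E$ has such a representation. The one minimizing $\sum_j\|h_j\|^2_{L^2(\mathbb D)}$ depends linearly and boundedly on $h$. By Cauchy's estimates, the functional $h\mapsto\operatorname{Re}h_j(\sigma)$ is a Lipschitz $\mathcal E$-valued function $L_j(\sigma)$ on a smaller polydisc. This proves (3) locally. A finite Lipschitz partition of unity makes it global, and rescaling $g$ gives $|g|^2\le K$. □

In particular $|f(z)|\le CM(z)\sqrt K$. Define the subanalytic *direction*

$$\omega:=\big(\theta,\ g/\sqrt K\big)\in\Omega:=\Theta\times[-1,1]^N,$$

with $0/0:=0$. For functions on $\Omega$ let $\|h\|_{\mathrm{BL}}:=\sup|h|+\operatorname{Lip}(h)$, and let $\|\cdot\|_*$ be the dual norm on measures. For a function $\zeta$ on $\Omega$ put

$$Z_{n,\zeta}:=\int e^{-nK+\sqrt{nK}\,\zeta(\omega)}\,d\pi,$$

and let $\langle\cdot\rangle_{n,\zeta}$ denote the corresponding normalized average.

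**Lemma 3.2.** *Let $z_0,\dots,z_n$ be independent samples from $q$. There are random functions $\zeta_\alpha$, $0\le\alpha\le1$, and a random variable $X\ge1$ such that*

$$\alpha f(z_0)+\sum_{i=1}^nf(z_i)=nK-\sqrt{nK}\,\zeta_\alpha(\omega),\qquad\|\zeta_\alpha\|_{\mathrm{BL}}\le X, \tag{4}$$

$$\mathbb EX^6\le C,\qquad\mathbb P(X>x)\le Ce^{-cx^2}+Cn^{-1/2}. \tag{5}$$

*Proof.* Put $\Xi:=n^{-1/2}\sum_{i=1}^n(\mathbb E\Phi-\Phi(z_i))$ and

$$\zeta_\alpha(\theta,y):=\sum_jy_j\big\langle\Xi-\alpha n^{-1/2}\Phi(z_0),\ L_j(\theta,\tau)\big\rangle .$$

Then (3) gives (4) with $X:=1+C\|\Xi\|+Cn^{-1/2}M(z_0)$. The moment bound is Rosenthal's inequality in Hilbert space [12].

Except with probability $Cn^{-1/2}$, every $M(z_i)$ is at most $n^{1/4}$. Truncating at this level shifts the mean of $\Xi$ by $O(n^{-3/4})$. Bernstein's inequality in Hilbert space [12] bounds the tail of the centered truncated sum by $2\exp\big(-cx^2/(1+xn^{-1/4})\big)$. This proves the tail bound for $x\le n^{1/4}$, and larger $x$ follow by monotonicity. □

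### 3.3 Adding one sample

Write $\langle\cdot\rangle_\alpha:=\langle\cdot\rangle_{n,\zeta_\alpha}$, so that $\langle\cdot\rangle_0$ is the posterior and $F_n=-\log Z_{n,\zeta_0}$. Let $\gamma(\alpha):=\langle f(z_0)\rangle_\alpha$. This is the derivative of $-\log\langle e^{-\alpha f(z_0)}\rangle_0$. Therefore

$$G(n)=\mathbb E\int_0^1\gamma(\alpha)\,d\alpha,\qquad\mathbb E\gamma(0)=\mathbb E\langle K\rangle_0,\qquad\mathbb E\gamma(1)=\frac{\mathbb E\big\langle nK-\sqrt{nK}\,\zeta_1\big\rangle_1}{n+1}. \tag{6}$$

The second identity uses the independence of $z_0$. The third uses the symmetry of the $n+1$ samples at $\alpha=1$.

Since $\gamma'$ is minus a variance, $\gamma$ is nonincreasing. Also $\gamma''$ is a third central moment of $f(z_0)$, and $\partial_\alpha\langle K\rangle_\alpha$ is minus the covariance of $K$ and $f(z_0)$. Hence

$$|\gamma''(\alpha)|+\big|\partial_\alpha\langle K\rangle_\alpha\big|\le CM(z_0)^3\,\langle K^{3/2}\rangle_\alpha. \tag{7}$$

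## 4 Tame functions of one scale

We use three results from tame geometry. A function is *constructible* if it is a polynomial in finitely many subanalytic functions and logarithms of positive subanalytic functions.

**(T1) Integration** [5, 3]. If $h(y,\theta)$ is subanalytic and is integrable in $\theta$ for every $y$, then $\int h(y,\theta)\,d\theta$ is constructible.

**(T2) Preparation** [11, 10]. Let $A(y,t)$ be subanalytic. For every $y$, the $t$-axis splits into at most $C$ intervals (points allowed), on each of which $A\asymp b\,|t-t_0|^\alpha$. Here $b,t_0\in\mathbb R$, the point $t_0$ lies outside the interval, and $\alpha$ belongs to a finite set of rationals. This set and the constants do not depend on $y$.

**(T3) O-minimality** [7, 6]. Call a set or function *definable* if it has a first-order definition in terms of subanalytic sets and $\exp$. In a definable family of functions of one variable, each member is $C^1$ and monotone on the complementary intervals of a set of at most $C$ points. A definable family of nonempty sets has a definable choice function.

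The next lemma is related to the preparation theorems of [4]. Its purpose is to control cancellation between logarithmic terms uniformly in $y$.

**Lemma 4.1.** *Let $V(y,t)$ be constructible, with $t=e^{-u}>0$. There are a constant $C$ and a finite set $R\subset\mathbb Q$ such that the following hold for every $y$.*

*(a) Let $u_0\in\mathbb R$ and $x:=|u-u_0|$. The set $\{x\ge1\}$ is a union of at most $C$ intervals. Each is either short, meaning that $x$ varies on it by a factor of at most $C$, or else on it*

$$V\asymp b\,e^{-\alpha u}x^j\qquad\text{with } b\in\mathbb R,\ \alpha\in R,\ j\in\{0,1,\dots,\lfloor C\rfloor\}.$$

*(b) Every bounded $t$-interval $I$ contains an interval of length $|I|/C$ on which $V\asymp b$ for some $b\in\mathbb R$.*

*Proof.* Suppose first that $V$ is subanalytic, and apply (T2). For (a), remove the ranges $|t_0|/2\le t\le2|t_0|$. These have length $\log4$ in $u$, so they contribute only short intervals. Elsewhere $|t-t_0|$ is comparable to $t$ or to $|t_0|$. Thus (a) holds with $j=0$. For (b), take the middle third of the longest piece of $I$, where $|t-t_0|$ varies by a factor of at most $2$. By iteration, both statements hold simultaneously for finitely many subanalytic functions.

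In general $V$ is a polynomial in subanalytic functions and in $\log B_1,\dots,\log B_r$, with $B_i>0$ subanalytic. For (a), we may restrict to an interval on which $B_i\asymp b_it^{\alpha_i}$ for all $i$. There

$$\log B_i=\log\frac{B_i}{b_it^{\alpha_i}}+c_i-\alpha_i(u-u_0),\qquad c_i:=\log b_i-\alpha_iu_0 .$$

The first term involves the logarithm only on a fixed compact subinterval of $(0,\infty)$, where it is subanalytic. *Treat the numbers $b_i,c_i$ as additional free parameters.* Then

$$V=\sum_{j}A_j\big(y,(b_i),(c_i),t\big)\,(u-u_0)^j .$$

The $A_j$ are subanalytic in all their arguments. They come from a finite list, because the $\alpha_i$ do. Apply the subanalytic case to them. After a bounded subdivision, and apart from short intervals, the $j$th term is comparable to $b_j'e^{-\alpha_j'u}x^j$.

The ratio of two distinct nonzero monomials of this form is $b'e^{\alpha'x}x^{j'}$, with $j'\ne0$ and $(\alpha',j')$ in a finite set. The logarithm of its modulus has derivative $\alpha'x+j'$ with respect to $\log x$. For $x\ge C$ this derivative has constant sign and modulus at least $1$. So the logarithm lies in a given bounded range only on at most two short intervals. Once these are removed, on each remaining interval either all terms vanish or one term exceeds twice the sum of the moduli of the others. This proves (a).

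For (b), first pass to a subinterval on which $B_i\asymp b_i$ for all $i$. There the same substitution makes $V$ subanalytic in $(y,(b_i),(c_i),t)$, and the subanalytic case applies. □

## 5 Sublevel volumes across scales

Put

$$V(t):=\pi(K\le t),\qquad v(u):=-\log V(e^{-u})\in[0,\infty].$$

By (T1), $V$ is constructible in $(\tau,t)$, so $v$ is definable. We build a set $S=S_\tau\subset\mathbb R$ with $0\in S$ and $|S|\le C$, enlarging it several times. Write $\Delta(u):=\operatorname{dist}(u,S)$. Enlarging $S$ preserves every estimate already obtained.

### 5.1 Quantization of the slope

**Proposition 5.1.** *There is a finite set $\Lambda\subset\mathbb Q_{\ge0}$ for which $S$ can be chosen as follows. On each component of $\mathbb R\setminus S$, either $v\equiv\infty$, or $v$ is $C^1$ and there are $\lambda\in\Lambda$, an integer $1\le m\le C$, $u_0\in S$ and $b\in\mathbb R$ with*

$$|v'(u)-\lambda|\le C/\Delta(u), \tag{8}$$

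$$\big|v(u)-\lambda u+(m-1)\log|u-u_0|-b\big|\le C\qquad\text{when }\Delta(u)\ge1. \tag{9}$$

*On components contained in $(0,\infty)$ one may take $u_0\ge0$.*

*Proof.* Let $C_0\in\mathbb N$ and $R$ be given by Lemma 4.1, and put $\Lambda:=\{0\}\cup(R\cap[0,\infty))$. By (T3), choose $S$ so that on each component either $v\equiv\infty$, or $v$ is $C^1$ with $v'$ monotone. Subdivide further so that one element $\lambda\in\Lambda$ is nearest to $v'(u)$ throughout the component.

Fix $u$, and put $\eta:=|v'(u)-\lambda|$ and $\Delta:=\Delta(u)$. By monotonicity, there is an interval $I$ of length $\Delta$ with endpoint $u$ on which $v'-\lambda$ has constant sign and modulus at least $\eta$. The numbers nearest to $\lambda$ form an interval. Hence *the mean of $v'$ over any subinterval of $I$ is at distance at least $\eta$ from all of $\Lambda$.* It remains to find a subinterval whose mean is within $C/\Delta$ of $\Lambda$.

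Put $\varrho:=(2C_0)^{C_0}$. Suppose $\Delta\ge\varrho$, and apply Lemma 4.1(a) with base point $u$. The part of $I$ where $\Delta/\varrho\le x\le\Delta$ is covered by $C_0$ intervals. On its intersection with one of them, $x$ varies by a factor between $2C_0$ and $\varrho$. That interval is not short. The intersection has length at least $\Delta/\varrho$, and on it $v$ differs by $O(1)$ from an affine function of slope $\alpha\in R$. So the mean of $v'$ there is $\alpha+O(1/\Delta)$. Since $v'\ge0$, a negative $\alpha$ may be replaced by $0$.

If $\Delta<\varrho$, Lemma 4.1(b) gives a subinterval of $I$ of length at least $c\Delta$ on which $v$ varies by $O(1)$. The mean of $v'$ there is $0+O(1/\Delta)$. This proves (8).

For (9), split each bounded component at its midpoint. On each resulting piece let $u_0$ be the nearest point of the current set $S$. Then $|v'-\lambda|\le C/x$ with $x=|u-u_0|$. Apply Lemma 4.1(a) with this base point.

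On a short interval $v-\lambda u$ varies by $O(1)$, and we take $m=1$. On any other interval,

$$v=\alpha u-j\log x+\text{const}+O(1).$$

If $\alpha=\lambda$, take $m=j+1$. Otherwise any two values $1\le x_1<x_2$ on the interval satisfy

$$|\alpha-\lambda|(x_2-x_1)\le C\log(x_2/x_1)+C .$$

So $x_2/x_1$ is bounded, and again $m=1$ works. Add the endpoints of all these intervals to $S$. □

### 5.2 Slow variation of directions

When $v(u)<\infty$, let $\nu_u$ be the law of $\omega$ under the prior conditioned on $K\le e^{-u}$. Otherwise put $\nu_u:=0$.

**Proposition 5.2.** *After enlarging $S$,*

$$\|\nu_u-\nu_{u'}\|_*\le C\Delta(u)^{-c}\qquad\text{whenever }|u-u'|\le1. \tag{10}$$

*Proof.* Let $N':=P+N$, and suppose $\Omega\subset[-A,A]^{N'}$. For $y\in[-A-2,A+2]^{N'}$ put

$$\phi_y(\omega):=\prod_i(\omega_i-y_i)_+,\qquad\Gamma(u,y):=\nu_u(\phi_y).$$

By (T1), $\Gamma$ is definable jointly in $(\tau,u,y)$. It is uniformly bounded and uniformly Lipschitz in $y$. By (T3), each $\Gamma(\cdot,y)$ has total variation at most $C$ on $\mathbb R$. The function

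$$\operatorname{osc}(u):=\sup_{|u'-u|\le1}\ \sup_y|\Gamma(u,y)-\Gamma(u',y)|$$

is also definable. Enlarge $S$ so that it is monotone on each component.

Suppose $\operatorname{osc}(u)=\eta>0$. Then $\operatorname{osc}\ge\eta$ on an interval of length $\Delta(u)$, and hence at $\Delta(u)/3$ or more points spaced $3$ apart. Fix a $c\eta$-net of the $y$-cube with at most $C\eta^{-N'}$ elements. Within distance $1$ of each chosen point, some $\Gamma(\cdot,y)$ with $y$ in the net varies by at least $\eta/2$. Summing the variations gives $\Delta(u)\eta\le C\eta^{-N'}$. Thus

$$\operatorname{osc}(u)\le C\Delta(u)^{-1/(N'+1)}. \tag{11}$$

Now let $\|h\|_{\mathrm{BL}}\le1$, and extend $h$ to $\mathbb R^{N'}$ with the same bounds. Its multilinear interpolant on a grid of mesh $\delta\le1$ is within $C\delta$ of $h$. A one-dimensional hat function is a second difference of the functions $(\omega_i-y_i)_+$, divided by $\delta$. So on $\Omega$ the interpolant is a combination of the $\phi_y$ with total coefficient mass at most $C\delta^{-2N'}$. Consequently

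$$|\nu_u(h)-\nu_{u'}(h)|\le C\delta+C\delta^{-2N'}\operatorname{osc}(u).$$

Optimizing in $\delta$ proves (10). □

### 5.3 The working estimate

For real $n>0$, let $t^*(n)$ be the largest minimizer of $nt-\log V(t)$ over $t\ge1/n$. It exists by lower semicontinuity, and it is definable. By (8), there is $C_1\ge1$ such that $v'\le C_1(1+1/\Delta)$ wherever $v$ is finite off $S$.

Suppose $nt^*>5C_1$, and put $u^*:=-\log t^*$. Either $u^*\in S$, or stationarity gives $v'(u^*)=nt^*$. In both cases $\Delta(u^*)\le2C_1/(nt^*)<1$. So some $\kappa\in e^{-S}$ satisfies $|t^*-\kappa|\le4C_1/n$. Let $\kappa(n)$ be the smallest such number. If $nt^*\le5C_1$, put $\kappa(n):=0$. In all cases

$$|t^*(n)-\kappa(n)|\le5C_1/n,\qquad\text{and either }\kappa(n)=0\text{ or }n\kappa(n)\ge1. \tag{12}$$

The function $\kappa(\cdot)$ is definable and takes boundedly many values. By (T3) it has boundedly many discontinuities. Add their logarithms to $S$. This completes the construction.

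The breakpoints of Theorem 1.1 are the numbers $e^u$ with $u\in S\cap[0,\infty)$, and the margin of $n$ is $\Delta(\log n)$. A phase is a *step* if $\kappa=0$ on it, and a *stall* otherwise. Conditions (8), (9), (11) and (12) are first-order statements about boundedly many real numbers. By definable choice, the breakpoints may therefore be taken to be definable functions of $\tau$.

**Lemma 5.3.** *Let the real number $n\ge1$ have margin at least $2$. Put $\kappa:=\kappa(n)$ and $\bar V:=V(\kappa+20C_1/n)$. Then $\bar V>0$, and*

$$V(\kappa+\xi/n)\le C\bar V\min\big(e^{\xi/4},e^{4\xi}\big)\qquad(\xi\in\mathbb R). \tag{13}$$

*If $\sup|\zeta|\le X$ with $X\ge1$, and $Y:=X^2+X\sqrt{n\kappa}$, then*

$$\big\langle(nK-n\kappa)^2\big\rangle_{n,\zeta}\le CY^2,\qquad\big|\log Z_{n,\zeta}+n\kappa-\log\bar V\big|\le CY. \tag{14}$$

*For $\zeta=0$, (14) holds with $Y=1$.*

*Proof.* For $n'\in\{n/4,4n\}$ we have $\kappa(n')=\kappa$, so $0<V(t^*(n'))\le\bar V$ by (12). For $t\ge1/n'$, minimality gives

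$$V(t)\le V(t^*(n'))\,e^{n'(t-t^*(n'))}\le C\bar Ve^{n'(t-\kappa)}.$$

Monotonicity of $V$ extends the final bound to $0\le t<1/n'$, and $V$ vanishes for $t<0$. This proves (13).

Put $\xi:=n(K-\kappa)$. Then

$$\big|\sqrt{nK}\,\zeta\big|\le X\sqrt{n\kappa}+X\sqrt{|\xi|}\le Y+|\xi|/4 .$$

Restricting the integral to $\xi\le20C_1$ gives $Z_{n,\zeta}\ge c\,\bar Ve^{-n\kappa-Y}$. Summing (13) over unit intervals of $\xi$ gives

$$Z_{n,\zeta}\,\big\langle e^{|\xi|/4}\big\rangle_{n,\zeta}\le e^{-n\kappa+Y}\int e^{-\xi+|\xi|/2}\,d\pi\le C\bar Ve^{-n\kappa+Y}.$$

These two bounds control $\log Z_{n,\zeta}$. They also give $\langle e^{|\xi|/4}\rangle_{n,\zeta}\le Ce^{2Y}$, and hence $\langle\xi^2\rangle_{n,\zeta}\le CY^2$. When $\zeta=0$ the same argument applies with $Y=1$. □

## 6 Proof of the main theorem

### 6.1 Stalls

On a stall, (12) gives $n\kappa\ge1$ throughout the phase, so $\kappa\ge1/n_j$. Also $\kappa\le C$, because $t^*(n)\le\max(1/n,\max K)$. Take $X$ from Lemma 3.2, so that $\mathbb EY\le C\sqrt{n\kappa}$. By (14),

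$$\langle nK\rangle_\alpha=n\kappa+O(Y),\qquad\big\langle\sqrt{nK}\,|\zeta_\alpha|\big\rangle_\alpha\le CY .$$

By (6), both $\mathbb E\gamma(0)$ and $\mathbb E\gamma(1)$ therefore equal $\kappa+O(\sqrt{\kappa/n})$. Since $\gamma$ is monotone, $G(n)$ lies between them.

The bound on $\widehat\lambda$ is the first part of (14) with $\zeta=0$. The bound on $F_n-\bar F(n)$ follows from the second part, applied to $\zeta_0$ and to $0$. This proves Theorem 1.1(b).

### 6.2 Steps

Let $n$ lie in a step, with margin $\Delta$ larger than a suitable constant. Then $\log n$ and $\log(n/20C_1)$ lie in the same component of $\mathbb R\setminus S$. Since $\bar V>0$, the function $v$ is finite on this component. Let $\lambda,m,u_0,b$ be its data from Proposition 5.1. By (8), $\bar V\asymp V(1/n)$.

**Lemma 6.1** (approximate equation of state). *Suppose $\|\zeta\|_{\mathrm{BL}}\le X$ with $X\ge1$. Then*

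$$\Big|\big\langle nK-\tfrac12\sqrt{nK}\,\zeta\big\rangle_{n,\zeta}-\lambda\Big|\le C\min\big(X^2,\ e^{CX^2}\Delta^{-c}\big).$$

*For $\zeta=0$ the left side is at most $C/\Delta$. Here $n$ need not be an integer.*

*Proof.* The bound $CX^2$ follows from (14). For the other bound, define for $\xi\ge0$

$$E(\xi,\omega):=e^{-\xi+\sqrt\xi\,\zeta(\omega)},\qquad\psi:=\xi\,\partial_\xi E+\lambda E=\big(\lambda-\xi+\tfrac12\sqrt\xi\,\zeta\big)E .$$

The quantity to be bounded is $|\int\psi(nK,\omega)\,d\pi|/Z_{n,\zeta}$. Using $\sqrt\xi\,X\le\xi/4+X^2$, direct differentiation gives

$$\|\partial_\xi\psi(\xi,\cdot)\|_{\mathrm{BL}}\le Ce^{CX^2}\xi^{-1/2}e^{-\xi/2}. \tag{15}$$

Write $\psi(nK,\omega)=-\int_{nK}^\infty\partial_\xi\psi\,d\xi$. By Fubini's theorem,

$$\int\psi(nK,\omega)\,d\pi=-\int_0^\infty V(\xi/n)\;\nu_{\log(n/\xi)}(\partial_\xi\psi)\,d\xi .$$

For an exactly scale-invariant prior this would vanish, because for each $\omega$

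$$\int_0^\infty\xi^\lambda\,\partial_\xi\psi\,d\xi=\Big[\xi^{\lambda+1}\partial_\xi E\Big]_0^\infty=0 .$$

Subtracting this identity, we obtain

$$\frac{\int\psi(nK,\omega)\,d\pi}{V(1/n)}=-\int_0^\infty\sigma_\xi(\partial_\xi\psi)\,d\xi,\qquad\sigma_\xi:=\frac{V(\xi/n)}{V(1/n)}\,\nu_{\log(n/\xi)}-\xi^\lambda\,\nu_{\log n}.$$

For $|\log\xi|\le\Delta/2$, integrating (8) and iterating (10) give

$$|\sigma_\xi(1)|\le C\xi^\lambda|\log\xi|/\Delta,\qquad\|\sigma_\xi\|_*\le C\xi^\lambda(1+|\log\xi|)\,\Delta^{-c}.$$

For all $\xi$, (13) gives $\|\sigma_\xi\|_*\le Ce^{\xi/4}$. By (15), the range $|\log\xi|>\Delta/2$ therefore contributes at most $Ce^{CX^2}e^{-\Delta/4}$. The whole integral is at most $Ce^{CX^2}\Delta^{-c}$ in modulus. Finally, $Z_{n,\zeta}\ge e^{-CX^2}V(1/n)$ by (14).

If $\zeta=0$, then $\psi$ does not depend on $\omega$. Only $\sigma_\xi(1)$ enters, and the bound improves to $C/\Delta$. □

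*Proof of Theorem 1.1(a).* The case $\zeta=0$ of Lemma 6.1 is the estimate for $\widehat\lambda$. By (14), $F_n=v(\log n)+O(X^2)$. Together with (9) and (5), this gives the free-energy estimate with $n_*=e^{u_0}$.

For the generalization error, (14) gives $\langle K^{3/2}\rangle_\alpha\le CX^3n^{-3/2}$ for all $\alpha$. Also $\mathbb E[M(z_0)^3X^3]\le C$. Apply the trapezoid rule to the integral in (6), and then replace $\langle K\rangle_0$ by $\langle K\rangle_1$. By (7), each operation changes $G(n)$ by $O(n^{-3/2})$. Thus

$$nG(n)=\mathbb E\big\langle nK-\tfrac12\sqrt{nK}\,\zeta_1\big\rangle_1+O(n^{-1/2}).$$

Now apply Lemma 6.1. Use its second bound when $X^2\le c'\log\Delta$, for a small constant $c'$, and its first bound otherwise. By (5) and the Cauchy–Schwarz inequality,

$$\mathbb E\min\big(X^2,\ e^{CX^2}\Delta^{-c}\big)\le C\Delta^{-c''}+Cn^{-1/4} \tag{16}$$

for some $c''>0$. Since $1$ is a breakpoint, $\Delta\le\log n$, so the powers of $n$ are absorbed. This completes the proof of Theorem 1.1. □

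The rate $C/\Delta$ for $\widehat\lambda$ is optimal. Already for $K=(\theta_1\theta_2)^2$ one has $\frac12-\widehat\lambda(n)\sim1/\log n$. We do not claim that the exponent $c$ is optimal.

### 6.3 The measured learning coefficient

Estimators of the learning coefficient [17, 9] sample from the tempered posterior, which is proportional to $e^{-\beta\sum_if(z_i)}d\pi$. Typically $\beta=1/\log n$. Let $\widehat\lambda_{n,\beta}$ be the average of $\beta\sum_{i=1}^nf(z_i)$ under this law.

**Proposition 6.2.** *Let $0<\beta\le1$. If $n\beta$ lies in a step of height $\lambda$ with margin $\Delta\ge C$, then*

$$\mathbb E\,|\widehat\lambda_{n,\beta}-\lambda|\le C\big(\Delta^{-c}+\sqrt\beta\big).$$

*Proof.* Put $n':=n\beta$ and $\zeta:=\sqrt\beta\,\zeta_0$. By (4), $\widehat\lambda_{n,\beta}=\langle n'K-\sqrt{n'K}\,\zeta\rangle_{n',\zeta}$. By (14), this differs from the average in Lemma 6.1 by at most $C\sqrt\beta\,X^2$. Apply that lemma and (16). □

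In practice the loss is centered at a fitted parameter. For a realizable truth, (4) gives $-X^2/4\le\min_\theta\sum_if(z_i)\le0$. Centering at the maximum likelihood estimate therefore changes $\widehat\lambda_{n,\beta}$ by only $O(\beta X^2)$.

## 7 Discussion

**Recap.** The RLCT can be irrelevant over a very long range of sample sizes, as in [13]. Nevertheless, the form of Watanabe's laws survives at all but boundedly many scales. The estimator in Proposition 6.2 reports the height of the current step, and that height is the generalization coefficient at sample size $n\beta$. What fails is the identification of the height with the RLCT of a realizable truth, and with it the bound $P/2$.

### 7.1 Assumptions: width, priors and realizability

**Width.** Our constants depend on the family, and hence on the width. The proof does not make them effective. Theorem 1.1 is uniform in the truth and in spectral weights, but it does not contain the joint $(H,n)$ estimate of [13]. It also does not describe the curve within a bounded factor of a breakpoint.

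**Priors and locality.** No continuity of $\varphi$ in $\tau$ was used. The theorem therefore covers the uniform prior on a ball whose center and radius are coordinates of $\tau$, with constants independent of the radius.

**Realizability.** By (12), $n\kappa(n)\le C+v(\log n)$. For a realizable truth and a prior bounded below on a box, the right side is $O(\log n)$. A stall then lasts only for a factor $O(\log n)$ in sample size, and the last phase is a step. For a misspecified truth the last phase is a stall, and we do not analyze the excess risk within it.

### 7.2 Scaling laws

Above the level $1/n$, the only slopes that persist on a logarithmic plot of $G(n)$ are $-1$ and $0$. A fixed analytic family cannot follow an intermediate power law there over arbitrarily long ranges, however its truth and constants are tuned. Such a law requires leaving the setting of Section 3.1, for instance by letting the dimension grow.

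## A The tropical formula

The computation below is a real counterpart of the tropicalization of degenerating volume forms [1].

*Proof of Theorem 1.2.* By (T3), for each $s>0$ the limit

$$a(s):=\lim_{\epsilon\to0}\frac{\log V_{\tau(\epsilon)}(\epsilon^s)}{\log\epsilon}\in[0,\infty] \tag{17}$$

exists. So the set $\{\epsilon\le\delta,\ K\le\epsilon^s\}$ has $\varphi\,d\theta\,d\epsilon$-measure $\delta^{a(s)+1+o(1)}$ as $\delta\to0$.

In a chart, substitute $y_i=\delta^{\alpha_i}$. The measure becomes comparable to

$$|\log\delta|^{P+1}\,\delta^{\langle\mathbf h+\mathbf 1,\alpha\rangle}\,d\alpha\qquad\text{on }\alpha\ge0 .$$

Up to errors $O(1/|\log\delta|)$, the two constraints become $\langle\mathbf b,\alpha\rangle\ge1$ and $\langle\mathbf k,\alpha\rangle\ge s\langle\mathbf b,\alpha\rangle$.

Let $s'<s<s''$. For small $\delta$, every point of the region, after division by $\langle\mathbf b,\alpha\rangle\ge1-o(1)$, is feasible for $\mathcal F(s')$. The entries of $\mathbf h+\mathbf 1$ are positive, so integration gives $a(s)\ge\mathcal F(s')$. Conversely, take a minimizer for $\mathcal F(s'')$ and multiply it by $1+\eta$. A fixed neighborhood of this point in the orthant lies in the region for small $\delta$. Letting $\eta$ and the neighborhood shrink gives $a(s)\le\mathcal F(s'')$. Hence $a=\mathcal F$ away from the finitely many jumps of $\mathcal F$.

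The breakpoints are definable in $\epsilon$, so each ratio $\log n_j/\log(1/\epsilon)$ has a limit in $[0,\infty]$. Let $s$ avoid these limits and the corners and jumps of $\mathcal F$, and suppose $\mathcal F(s)<\infty$. Then $n=\lceil\epsilon^{-s}\rceil$ has margin $\Delta\ge c_s\log(1/\epsilon)$ for small $\epsilon$.

A stall would give

$$e^\Delta\le n\kappa\le C+v(\log n)=O(\log(1/\epsilon)),$$

which is impossible. So $n$ lies in a step, of some height $\lambda(\epsilon)$. Integrate (8) between $s\log(1/\epsilon)$ and $(s+\eta)\log(1/\epsilon)$, for a small fixed $\eta>0$. This gives

$$\lambda(\epsilon)\to\frac{\mathcal F(s+\eta)-\mathcal F(s)}{\eta}=\mathcal F'(s).$$

The three limits now follow from Theorem 1.1(a) and from $F_n=v(\log n)+O(X^2)$. □

## B Worked staircases

By (17), it suffices to estimate $V(r^2)$ with $r:=\epsilon^{s/2}$. Constant factors in $r$ do not affect the exponents. In each example $K$ is half the squared $L^2$ distance between the model mean and the true mean.

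### B.1 One tanh neuron

On the parameter box, $\tanh(w\cdot x)=w\cdot x+O(|w|^3)$. Its distance from the linear functions is comparable to $|w|^3$, by Taylor expansion near $w=0$ and by compactness elsewhere. Hence

$$\|a\tanh(w\cdot x)-\epsilon x_1\|\asymp|aw-\epsilon e_1|+|a||w|^3. \tag{18}$$

The truth differs from $\epsilon x_1$ by $O(\epsilon^3)$, which is negligible when $s<6$.

For $s<2$ the constraint is $|a||w|\lesssim r$. Since $d\ge2$, this gives $V\asymp r$.

For $2<s<6$, the vector $aw$ must lie within $O(r)$ of $\epsilon e_1$. The cubic term then requires $|a|\gtrsim a_0:=(\epsilon^3/r)^{1/2}$. Here $\epsilon\ll a_0\ll1$, so the corresponding $w$ lie inside the box. Therefore

$$V\asymp\int_{a_0}^{2}(r/a)^d\,da\asymp r^d\,(r/\epsilon^3)^{(d-1)/2}.$$

For $s>6$, (18) forces $|a|\ge c$ and $|w|\le C\epsilon$. Put $w':=aw$. In this region,

$$a\tanh(w\cdot x)-\tanh(\epsilon x_1)=(w'-\epsilon e_1)\cdot x-\tfrac13\epsilon^3(a^{-2}-1)x_1^3+O\big(\epsilon^2|w'-\epsilon e_1|+\epsilon^5|a^{-2}-1|\big).$$

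The norm is thus comparable to $|w'-\epsilon e_1|+\epsilon^3|a^2-1|$, and $V\asymp r^{d+1}/\epsilon^3$.

Halving the three exponents of $r$ proves Corollary 1.3(a).

### B.2 The cosine network

The Hermite expansion [13, §3.3] gives

$$2K=\sum_{k\ge0}\frac{\epsilon^{4k}m_k^2}{(2k)!},\qquad m_k:=\sum_ia_i\,e^{-\epsilon^2w_i^2/2}\,w_i^{2k}.$$

Let $4(\ell-1)<s<4\ell$, and put $\Pi:=\prod_{k<\ell}r\epsilon^{-2k}$. We show that $V\asymp\Pi$.

For the lower bound, fix $w$. Cover the image of $[-c,c]^H$ under $a\mapsto(m_k)_{k<\ell}$ by at most $C/\Pi$ boxes with sides $cr\epsilon^{-2k}$. Some box has a preimage of volume at least $c'\Pi$. Differences of points in this preimage satisfy $K\le r^2$ if $c$ is small, because $\epsilon^{2\ell}\le r$.

For the upper bound, order the weights greedily. Take $i_0:=1$. Let $i_k$ maximize $\prod_{j<k}|w_i^2-w_{i_j}^2|$ over $i$, and call the maximum $\delta_k$. Condition on $w$ and on all $a_i$ other than $a_{i_0},\dots,a_{i_{\ell-1}}$. By the Vandermonde identity, $(m_k)_{k<\ell}$ then has density at most $C/\prod_{0<k<\ell}\delta_k$. Thus

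$$V\le C\,\Pi\ \mathbb E\prod_{0<k<\ell}\delta_k^{-1}.$$

If $\delta_k\le\eta$, then some $k$ weights determine a monic polynomial of degree $2k$ whose modulus is at most $\eta$ at the other $H-k$ weights. Each of those is within $\eta^{1/2k}$ of a root. Hence

$$\mathbb P(\delta_k\le\eta)\le C\eta^{(H-k)/2k}.$$

For $\ell^2\le H$ we have

$$\sum_{0<k<\ell}\frac{2k}{H-k}\le\frac{\ell(\ell-1)}{H-\ell+1}<1 .$$

So the expectation is finite by Hölder's inequality. It follows that $\mathcal F'(s)=\ell/2$, which proves Corollary 1.3(b).

### B.3 Large heights and a stall

Take a unit Gaussian model with mean $(\theta_1\theta_2,\ \theta_1^2\theta_2,\ \theta_2^k\theta_3)$, where $k\ge2$. Let the prior be uniform on $[-2,2]^3$, and let the true parameter be $(\epsilon,1,0)$. For $4k/(k+1)<s<4$ the sublevel set is described by

$$|\theta_1\theta_2-\epsilon|\lesssim r,\qquad|\theta_2|\gtrsim\epsilon^2/r,\qquad|\theta_3|\lesssim r/|\theta_2|^k\ll1 .$$

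Its volume is comparable to $r^2(r/\epsilon^2)^k$. This three-parameter model therefore has a step of height $(k+2)/2$.

For a stall, take the mean $\theta^2(1-\theta)$, the uniform prior on $[-1,2]$, and the true mean $-\epsilon$. For small $r$,

$$V(r^2/2)\asymp r+\sqrt{(r-\epsilon)_+}.$$

Minimizing $nt-\log V(t)$ gives a step of height $1/4$ up to $n\asymp\epsilon^{-2}$. A stall at $\kappa\sim\epsilon^2/2$ then lasts until $n\asymp\epsilon^{-2}\log(1/\epsilon)$, and a final step of height $1/2$ follows.
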